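\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Price Competition Among Unequal Wireless Operators: Three Regimes for Relative Risk Aversion Between $1/2$ and $2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless operators compete in prices for users who have a reservation utility $U_0$. Korcak, Iosifidis, Alpcan and Koutsopoulos found that the pure equilibria fall into three regimes when the operators are identical and the value of a rate is its logarithm. We prove the same classification for any number of operators, arbitrary spectrum holdings, and operator-specific valuations that have relative risk aversion in $[1/2,2]$ and a common limit at infinite rate. There are two thresholds for $U_0$. Strictly between them the equilibria form an explicit set of dimension one less than the number of operators. For every other $U_0$ the equilibrium is unique. The interval $[1/2,2]$ cannot be extended at either end. Under the same assumptions, sequential best responses converge in every duopoly, but they can cycle with three operators. For the logarithmic valuation they converge for any number of unequal operators, and our bound on the number of rounds has no dependence on the initial prices, the order of moves or the number of operators.
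\end{abstract}

\section{Introduction}

Picture a town with a free public network and three commercial operators that hold $60$, $30$ and $10$ MHz of spectrum and use different technologies. The town council must choose the quality of the free service. It would like to know when this service starts to push commercial prices down, when it starts to draw customers, and whether the resulting prices can be predicted at all.

Korcak, Iosifidis, Alpcan and Koutsopoulos \cite{source} answered these questions for identical operators and a logarithmic valuation of rate. Their main theorem identifies three regimes. A poor free service is ignored. A good one takes part of the market and turns each operator into a local monopolist. An intermediate one attracts nobody, yet it pins down the utility of all users. Their analysis uses closed-form demand, a potential function and symmetry, and none of these is available in general.

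In this paper we show that the three regimes survive without symmetry and without the logarithm. We let each operator have its own spectrum and its own valuation $v$, and we require only that the valuations agree in the limit of infinite rate and that the relative risk aversion $r(z)=-zv''(z)/v'(z)$ stay in $[1/2,2]$. This range runs from $\sqrt z$, through $\log z$, to the negative transfer delay $-1/z$. Both endpoints matter. If $r$ may drop below $1/2$, two regimes can overlap. If $r$ may exceed $2$, a pure equilibrium need not exist.

\subsection{Related Work and Contribution}

The market is an instance of price competition on parallel congested links, with latency equal to minus the valuation \cite{engel}, \cite{ao}. Acemoglu and Ozdaglar \cite{ao} include a reservation utility and prove that a pure equilibrium exists for linear latencies. Our first-order conditions are the usual ones of this literature. Harks, Schr\"oder and Vermeulen \cite{hsv} prove uniqueness for affine latencies, under a full support assumption and with no reservation utility. They also give an example with a continuum of equilibria, and a nonlinear example with none. Affine latencies correspond to $r\equiv2$. Uniqueness theorems also exist for a different game, in which firms choose capacity together with price \cite{jwv}, \cite{hs}. We know of no earlier uniqueness theorem that covers our class of unequal operators with fixed capacities.

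With the logarithmic valuation and an irrelevant outside option, demand is logit. Uniqueness of equilibrium and convergence of best responses are then classical \cite{mr}; see also \cite{ns}. Coalitions of operators in the market of \cite{source} are studied in \cite{coll1}, \cite{coll2}. We therefore do not claim the static logarithmic case as new. Two parts of the theorem in \cite{source} do call for a further argument. Convergence is deduced there from the theory of finite potential games, although prices are continuous, and the infinitude of equilibria in the middle regime rests on simulations.

Our uniqueness proof reduces a system of inequalities to one aggregate variable, a device from Cournot theory \cite{sy}. Its conclusion is a form of the inverse monotonicity of Gale and Nikaido \cite{gn}. The new step is the estimate on this aggregate, which produces the constant $1/2$.

We make four contributions. \textbf{(i)} We determine all pure equilibria under the two requirements above (Theorem~\ref{thm:main}). \textbf{(ii)} We prove convergence of sequential best responses for all such duopolies, and with an explicit rate for logarithmic markets of any size (Theorem~\ref{thm:conv}). \textbf{(iii)} We show that $[1/2,2]$ cannot be enlarged, and that convergence can fail inside this range with three operators (Theorem~\ref{thm:sharp}). \textbf{(iv)} We identify a reservation utility that implements the efficient allocation while the public network serves nobody (Corollary~\ref{cor:reg}).

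Section~\ref{sec:model} sets up the model and Section~\ref{sec:users} describes the response of the users. Section~\ref{sec:price} states the results on price competition, and Section~\ref{sec:reg} applies them to regulation. Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{System Model}\label{sec:model}

There are $I\ge2$ operators and a continuum of users of mass $N$. Operator $i$ holds spectrum $W_i>0$, charges a price $\lambda_i\ge0$, and serves a share $x_i$ of the users. Each of them receives the rate $z=W_i/(Nx_i)$.

\subsubsection{Valuation function}
A customer of operator $i$ has net utility $V_i(x_i)-\lambda_i$, where
\[
V_i(x)=v_i\Big(\frac{W_i}{Nx}\Big),\qquad x>0 .
\]
Here $v_i$ is twice continuously differentiable on $(0,\infty)$ and $v_i'>0$. Write $r_i(z)=-zv_i''(z)/v_i'(z)$.

\subsubsection{Neutral operator}
The remaining share $x_0=1-\sum_ix_i$ uses the outside option, called the neutral operator in \cite{source}. It yields a fixed utility $U_0\in\mathbb R$. Adding one constant to $U_0$ and to all $v_i$ changes nothing, so the sign of $U_0$ is immaterial.

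\begin{itemize}
\item \textbf{Assumption 1.} All $v_i$ have the same limit $\bar V\in(U_0,\infty]$ as $z\to\infty$, and $\inf_z r_i(z)>0$.
\item \textbf{Assumption 2.} $1/2\le r_i(z)\le2$ for all $i$ and $z$.
\end{itemize}
Assumption~1 is in force throughout. Its first part says that all empty networks are equally good and better than the outside option. It holds, for instance, whenever all $v_i$ are unbounded above. Assumption~2 covers the fair utilities $(z^{1-r}-1)/(1-r)$ of \cite{mw} for $1/2\le r\le2$, as well as their positive combinations. The model of \cite{source} is $v_i=\log$.

\subsubsection{Revenue}
Operator $i$ earns $R_i=N\lambda_ix_i$. An \emph{equilibrium} always means a pure Nash equilibrium in prices. We impose no price cap. Under Assumption~2 best responses are bounded (Lemma~\ref{lem:br}), so a sufficiently high cap would have no effect.

\section{User Strategy and Market Stationary Points}\label{sec:users}

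As in \cite{source}, users settle between two price changes, and revenue is evaluated at their stationary point. We take this point to be the Wardrop equilibrium. It consists of shares $x_0,\dots,x_I\ge0$ with sum $1$ and a utility level $u$ such that
\[
V_i(x_i)-\lambda_i\le u\ \text{ with equality if }x_i>0,\qquad
U_0\le u\ \text{ with equality if }x_0>0,
\]
where $V_i(0)=\bar V$. These are the optimality conditions for the strictly concave function $\sum_i\int_0^{x_i}(V_i(t)-\lambda_i-U_0)\,dt$ \cite{bmw}. Hence the stationary point exists, is unique, and is continuous in $\lambda$. We keep the labels of \cite{source}:
\begin{itemize}
\item \textbf{Case A}: $x_0>0$ and $u=U_0$.
\item \textbf{Case B}: $x_0=0$ and $u>U_0$.
\item \textbf{Case C}: $x_0=0$ and $u=U_0$.
\end{itemize}

Let $\Delta=\{x\in(0,\infty)^I:\sum_ix_i=1\}$. For $x\in(0,\infty)^I$ define
\[
s_i(x_i)=-\frac1{V_i'(x_i)},\qquad S(x)=\sum_js_j(x_j),\qquad S_{-i}(x)=S(x)-s_i(x_i),
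\]
\begin{equation}\label{eq:MG}
M_i(x_i)=V_i(x_i)-\frac{x_i}{s_i(x_i)},\qquad G_i(x)=M_i(x_i)-\frac{x_i}{S_{-i}(x)} .
\end{equation}
Thus $M_i$ is the derivative of $x_iV_i(x_i)$. The marginal revenue from one more user is $M_i-u$ if that user comes from the neutral operator, and $G_i-u$ if that user comes from the rivals. With $z=W_i/(Nx_i)$ and $r_i=r_i(z)$, differentiation gives
\begin{equation}\label{eq:der}
s_i=\frac{x_i}{zv_i'(z)},\qquad s_i'=\frac{(2-r_i)s_i}{x_i},\qquad M_i'=-\frac{r_i}{s_i}<0 .
\end{equation}
Since $\inf r_i>0$, the derivative $v_i'$ decays at least like a power of $z$. So $V_i$ is integrable at $0$ and $xV_i(x)\to0$ as $x\to0$. Consequently $V_i(x)$ is the average of $M_i$ over $(0,x)$, and $M_i(0+)=\bar V$.

\section{Price Competition Among Operators}\label{sec:price}

\subsection{Best Response Strategy of Operators}

The first two lemmas follow from a standard argument, given in Appendix~\ref{app:br}, in which an operator chooses its share instead of its price.

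\begin{lem}\label{lem:br}
If $r_j\le2$ for all $j$, then each operator has a unique best response $B_i(\lambda_{-i})$. The function $B_i$ is positive, bounded and continuous.
\end{lem}

\begin{lem}\label{lem:cond}
At an equilibrium $x_1,\dots,x_I$ are positive, $\lambda_i=V_i(x_i)-u$, and one of the following holds:
\begin{itemize}
\item[(A)] $\sum_ix_i<1$ and $M_i(x_i)=u=U_0$ for all $i$;
\item[(B)] $x\in\Delta$ and $G_i(x)=u>U_0$ for all $i$;
\item[(C)] $x\in\Delta$ and $G_i(x)\le u=U_0\le M_i(x_i)$ for all $i$.
\end{itemize}
If $r_j\le2$ for all $j$, then conversely every such pair $(x,u)$ gives an equilibrium.
\end{lem}

\subsection{Equilibrium Analysis}

Lemma~\ref{lem:cond} does not say whether (B) has several solutions, or whether (B) and (C) can be solvable together. The next lemma excludes both possibilities.

\begin{lem}\label{lem:key}
Let Assumption~2 hold. If $x,y\in\Delta$ and $G_i(y)\le G_i(x)$ for all $i$, then $y=x$.
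\end{lem}

\begin{thm}\label{thm:main}
Let Assumptions~1 and~2 hold. There is exactly one $x^*\in\Delta$ at which $G_1,\dots,G_I$ take a common value $U_L$, and exactly one $\hat x\in\Delta$ at which $M_1,\dots,M_I$ take a common value $U_H$. These thresholds do not depend on $U_0$, and $U_L<U_H$.
\begin{itemize}
\item If $U_0>U_H$, the equilibrium is unique and is in Case A. Its shares solve $M_i(x_i)=U_0$, and $\lambda_i=V_i(x_i)-U_0$.
\item If $U_0<U_L$, the equilibrium is unique and is in Case B. Its shares are $x^*$, and its prices are $\lambda_i^*=V_i(x_i^*)-U_L$.
\item If $U_L\le U_0\le U_H$, all equilibria are in Case C. They are exactly the vectors $\lambda_i=V_i(x_i)-U_0$ with $x$ in
\[
E=\{x\in\Delta:\ G_i(x)\le U_0\le M_i(x_i)\text{ for all }i\}.
\]
We have $E=\{x^*\}$ for $U_0=U_L$ and $E=\{\hat x\}$ for $U_0=U_H$. For $U_L<U_0<U_H$, the set $E$ has nonempty interior in the $(I-1)$-dimensional simplex $\Delta$.
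\end{itemize}
For $I=2$, the lower bound in Assumption~2 may be dropped.
\end{thm}

Appendix~\ref{app:eq} proves Lemma~\ref{lem:key} and Theorem~\ref{thm:main}.

To compare with \cite{source}, take $v_i=\log$. Put $\alpha_i=W_i/(Ne^{U_0})$, and let $\chi:(0,\infty)\to(0,1)$ be the inverse of $x\mapsto xe^{1/(1-x)}$. Then $s_i=x_i$ and $M_i=V_i-1$, while $G_i=V_i-1/(1-x_i)$ on $\Delta$. Theorem~\ref{thm:main} reduces to Table~\ref{tab:log}. For $\alpha_i=\alpha$ the two boundaries are $\alpha=e/I$ and $\alpha=e^{I/(I-1)}/I$, which are those of \cite{source}.

\begin{table}[ht]
\caption{Equilibria for $v_i=\log$ and arbitrary spectrum holdings.}
\label{tab:log}
\centering
\begin{tabular}{cccc}
\hline\hline
 & Case A & Case C & Case B\\
\hline
Condition & $\sum_i\alpha_i<e$ & $\sum_i\chi(\alpha_i)\le1\le\sum_i\alpha_i/e$ & $\sum_i\chi(\alpha_i)>1$\\
Shares & $\alpha_i/e$ & $x\in\Delta$, $\chi(\alpha_i)\le x_i\le\alpha_i/e$ & $x_i^*=\chi(W_ie^{-U_L}/N)$\\
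Prices & $1$ & $\log(\alpha_i/x_i)$ & $1/(1-x_i^*)$\\
\hline
\end{tabular}
\end{table}

\subsection{Convergence of Best Responses}

In \emph{sequential best response}, one operator at a time switches to its best response, and every operator moves infinitely often. The initial prices and the order of moves are arbitrary. We divide the moves into consecutive \emph{rounds}, each containing at least one move of every operator.

\begin{thm}\label{thm:conv}
\begin{itemize}
\item[(a)] If $I=2$ and Assumptions~1 and~2 hold, sequential best response converges to an equilibrium.
\item[(b)] Let $v_i=\log$ for all $i$, with any $I$ and any $W_i$. For $0<\varepsilon\le1$ put
\[
L=\max\{2,\ \log(2\max_i\alpha_i)\},\qquad K(\varepsilon)=\lceil 3L+1+4\log(1/\varepsilon)\rceil .
\]
If $U_0\le U_L$, then from the end of round $K(\varepsilon)$ on, every price is within $\varepsilon$ of its value at the unique equilibrium. If $U_0>U_L$, an exact equilibrium is reached within $K(\min\{1,U_0-U_L\})$ rounds.
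\end{itemize}
\end{thm}

The proof, in Appendix~\ref{app:conv}, uses no potential function.

\subsection{Limits of the Results}

\begin{thm}\label{thm:sharp}
There are markets satisfying Assumption~1 of each of the following kinds.
\begin{itemize}
\item[(a)] For any $b\in(0,1/2)$ and $I\ge3$: all operators have the same valuation, $b\le r\le2$, and a Case B equilibrium coexists with an $(I-1)$-dimensional set of Case C equilibria.
\item[(b)] For any $b>2$: two operators have the same valuation, $1\le r\le b$, and there is no equilibrium.
\item[(c)] For any $b\in(0,1/2)$: two operators have the same valuation, $b\le r\le2$, and alternating best responses have a nonconstant periodic orbit.
\item[(d)] Three operators with different valuations satisfy Assumption~2, and best responses in cyclic order have a nonconstant periodic orbit.
\end{itemize}
\end{thm}

By (a) and (b), neither endpoint in Theorem~\ref{thm:main} can be moved outward. By (b) and (c), the same is true of Theorem~\ref{thm:conv}(a), and by (d) that statement does not extend to three operators. The constructions are in Appendix~\ref{app:sharp}.

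\section{Market Outcome and Regulation}\label{sec:reg}

Prices are indeterminate inside the middle regime, but the utility of the users is not. A regulator can therefore predict the effect on users of both instruments considered in \cite{source}, the reservation utility and the spectrum.

\begin{cor}\label{cor:reg}
Let Assumptions~1 and~2 hold.
\begin{itemize}
\item[(i)] At every equilibrium, each user obtains $\max\{U_0,U_L\}$. The neutral operator serves nobody if and only if $U_0\le U_H$.
\item[(ii)] For $U_0=U_H$, the unique equilibrium maximizes the total value $\sum_ix_iV_i(x_i)$ over $\Delta$.
\item[(iii)] If $r_k\ge1$, then $U_L$ is strictly increasing in $W_k$.
\end{itemize}
\end{cor}

\begin{proof}
Part (i) is read off Theorem~\ref{thm:main}. For (ii), the total value is concave, and its partial derivatives $M_i$ are equal at $\hat x$.

For (iii), fix the shares and raise $W_k$. Then $M_k=v_k(z)-zv_k'(z)$ strictly increases, and $s_k=x_k/(zv_k'(z))$ does not decrease. So $G_k$ strictly increases and no $G_i$ decreases. Suppose the new threshold, attained at $y\in\Delta$, were at most the old $U_L$. The old functions would then satisfy $G_i(y)\le G_i(x^*)$ for all $i$, strictly for $i=k$. This contradicts Lemma~\ref{lem:key}.
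\end{proof}

Thus $U_H$ is the highest user utility that the council can secure through $U_0$ without serving anyone itself. The same choice makes prices unique and the allocation efficient.

\section{Conclusions}\label{sec:concl}

The three regimes of \cite{source} hold for unequal operators whose valuations share a limit at infinite rate and have relative risk aversion in $[1/2,2]$, and this interval is maximal. Convergence of best responses is more fragile. It holds for all such duopolies and for logarithmic markets of any size, but it can fail with three operators. We leave open whether it holds for three or more operators that share one non-logarithmic valuation in this range.

\appendices

\section{Properties of the Revenue Function}\label{app:br}

Let $D_j$ be the inverse of $V_j$, extended by $0$ on $[\bar V,\infty)$ and by $+\infty$ on $(-\infty,V_j(\infty)]$. At a stationary point, $x_j=D_j(u+\lambda_j)$. Fix $i$ and $\lambda_{-i}$. For $y\in[0,1)$ define $\psi(y)$ by
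\[
\sum_{j\ne i}D_j(\psi(y)+\lambda_j)=1-y,
\]
and let $\psi(1)\le\infty$ be its limit at $1$. The function $\psi$ is continuous and strictly increasing, and $\psi(0)<\bar V$. Put
\[
\pi(y)=V_i(y)-\max\{U_0,\psi(y)\},\qquad \rho(y)=y\pi(y),\qquad\rho(0)=0 .
\]
Operator $i$ obtains a share $y\in(0,1)$ exactly when $\lambda_i=\pi(y)$, and the whole market exactly when $\lambda_i\le\pi(1)$. Since $\pi(0+)>0$, the maximum of $\rho$ on $[0,1]$ is positive. The best responses are the prices $\pi(y)$ at the maximizers $y$.

\begin{proof}[Proof of Lemma~\ref{lem:br}]
By \eqref{eq:der}, $r_j\le2$ makes $V_j$ convex, so $D_j$ is convex. The epigraph of $\psi$ is $\{(y,u):y\ge0,\ y+\sum_{j\ne i}D_j(u+\lambda_j)\le1\}$, so $\psi$ is convex. Hence $\max\{U_0,\psi\}$ is convex and nondecreasing, and its product with $y$ is convex. As $yV_i(y)$ is strictly concave, so is $\rho$. The best response is therefore unique, and it is positive.

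Raising the rivals' prices lowers $\psi$. So $\max\rho$ is at least its positive value for $\lambda_{-i}=0$. On the other hand, $\rho(y)\le y(V_i(y)-U_0)$, which tends to $0$ with $y$. The maximizer is thus at least some $y_0>0$ independent of $\lambda_{-i}$, and $B_i\le V_i(y_0)-U_0$. Revenue is continuous in prices, so $B_i$ has a closed graph. Being bounded, it is continuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Every operator can earn positive revenue, so equilibrium shares lie in $(0,1)$. Consider any prices with $x_1,\dots,x_I>0$. If $x_0>0$, then $\psi(x_i)<U_0$. If $x_0=0$, then $\psi(x_i)=u$ and $\psi'(x_i)=1/S_{-i}(x)$. The left and right derivatives of $\rho$ at $x_i$ are therefore
\begin{equation}\label{eq:slopes}
(\rho'_-,\rho'_+)=
\begin{cases}
(M_i-U_0,\ M_i-U_0)&\text{in Case A},\\
(G_i-u,\ G_i-u)&\text{in Case B},\\
(M_i-U_0,\ G_i-U_0)&\text{in Case C}.
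\end{cases}
\end{equation}
The condition $\rho'_-\ge0\ge\rho'_+$ is necessary for a best response, and it is sufficient when $\rho$ is concave. For the converse, note also that the prices $V_i(x_i)-u$ are positive, because $V_i>M_i\ge u$.
\end{proof}

\section{Detailed Analysis of the Equilibria}\label{app:eq}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By \eqref{eq:der}, $G_i$ is strictly decreasing in $x_i$ and nondecreasing in the other shares. If $I=2$ and $y_i<x_i$, the other share is larger in $y$, so $G_i(y)>G_i(x)$. This settles $I=2$ without the lower bound in Assumption~2. Now let $I\ge3$.

\emph{Step 1: reduction to one variable.}
Put $c_i=G_i(x)$ and $w_i=\min\{x_i,y_i\}$. Comparing $w$ with $x$ when $w_i=x_i$, and with $y$ when $w_i=y_i$, gives $G_i(w)\le c_i$ for every $i$. On $(0,x_i]$ we have $M_i>c_i$, and the function
\[
H_i(\xi)=s_i(\xi)+\frac{\xi}{M_i(\xi)-c_i}
\]
has a positive continuous derivative. The relations $G_i(x)=c_i$ and $G_i(w)\le c_i$ are equivalent to
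\begin{equation}\label{eq:H}
H_i(x_i)=S(x),\qquad H_i(w_i)\ge S(w).
\end{equation}
Moreover, $H_i(0+)=s_i(0+)<S(w)\le S(x)$. For $T\in[S(w),S(x)]$ we may therefore define
\[
\xi_i(T)=H_i^{-1}(T),\qquad \Sigma(T)=\sum_is_i(\xi_i(T)).
\]
By \eqref{eq:H}, $\Sigma(S(x))=S(x)$ and $\Sigma(S(w))\le S(w)$.

\emph{Step 2: $\Sigma'(T)<1$ whenever $\Sigma(T)=T$.}
At such a point the numbers $\sigma_i=s_i(\xi_i)/T$ are positive and sum to $1$. Using $\xi_i/(M_i-c_i)=T-s_i$ and \eqref{eq:der}, we get
\[
H_i'(\xi_i)=\frac1{\xi_i}\Big[(2-r_i)s_i+(T-s_i)+r_i\frac{(T-s_i)^2}{s_i}\Big].
\]
Hence
\[
\Sigma'(T)=\sum_i\frac{s_i'}{H_i'}=\sum_i\frac{(2-r_i)\sigma_i^2}{(2-r_i)\sigma_i^2+\sigma_i(1-\sigma_i)+r_i(1-\sigma_i)^2}.
\]
Each term decreases in $r_i$ on $[1/2,2]$. Setting $r_i=1/2$ gives $\Sigma'(T)\le\sum_ig(\sigma_i)$, where
\[
g(\sigma)=\frac{3\sigma^2}{1+2\sigma^2}=\sigma+\frac{\sigma(1-\sigma)(2\sigma-1)}{1+2\sigma^2}.
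\]
If all $\sigma_i\le1/2$, then $g(\sigma_i)\le\sigma_i$. At least one of these inequalities is strict, because $I\ge3$, and the claim follows. Otherwise, say $\sigma_1>1/2$, and put $\tau=1-\sigma_1$. The ratio $g(\sigma)/\sigma$ increases on $(0,1/2]$, so $\sum_{i>1}g(\sigma_i)\le g(\tau)$. The claim then follows from
\[
g(\sigma_1)+g(\tau)-1=\sigma_1\tau(\sigma_1-\tau)\Big[\frac1{1+2\sigma_1^2}-\frac1{1+2\tau^2}\Big]<0 .
\]

\emph{Step 3: conclusion.}
Suppose that $S(w)<S(x)$. By Step~2, $\Sigma(T)-T$ is positive just to the left of $S(x)$. It is nonpositive at $S(w)$. So it has a largest zero in $[S(w),S(x))$, and its derivative there is nonnegative. This contradicts Step~2. Hence $S(w)=S(x)$, and \eqref{eq:H} gives $w_i\ge x_i$. Thus $y_i\ge x_i$ for all $i$. Both vectors sum to $1$, so $y=x$.
\end{proof}

\begin{lem}\label{lem:kkm}
Let $f_1,\dots,f_I$ be continuous maps from the closed simplex $\bar\Delta$ to $[-\infty,\infty]$. Suppose that $f_i(x)>f_j(x)$ whenever $x_i=0<x_j$. Then $f_1=\dots=f_I$ at some point of $\Delta$.
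\end{lem}

\begin{proof}
The Knaster--Kuratowski--Mazurkiewicz lemma \cite{kkm} states that closed sets $C_1,\dots,C_I\subseteq\bar\Delta$ have a common point if every $x\in\bar\Delta$ belongs to some $C_i$ with $x_i>0$. It applies to $C_i=\{f_i=\min_jf_j\}$. At a common point all $f_i$ are equal, so by the hypothesis no coordinate vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The thresholds.}
Each $s_j$ is nondecreasing, so it extends continuously to $0$. On $\bar\Delta$, the sum $S_{-i}$ is positive wherever $x_i<1$. Hence $M_i$ and $G_i$ extend continuously to $\bar\Delta$, with values in $[-\infty,\infty]$. They equal $\bar V$ where $x_i=0$ and are smaller elsewhere. Lemma~\ref{lem:kkm} now gives $\hat x$ and $x^*$. The first is unique because each $M_i$ is strictly decreasing, and the second by Lemma~\ref{lem:key}. Choosing $i$ with $x_i^*\ge\hat x_i$ gives $U_L<M_i(x_i^*)\le U_H$.

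\emph{The three conditions of Lemma~\ref{lem:cond}.}
If $U_0>U_H$, each equation $M_i(x_i)=U_0$ has a unique solution, which lies in $(0,\hat x_i)$. If $U_0\le U_H$, any solution has $x_i\ge\hat x_i$. So (A) has exactly one solution when $U_0>U_H$, and none otherwise.

Condition (B) forces $x=x^*$ and $u=U_L$. It has exactly one solution when $U_0<U_L$, and none otherwise.

Suppose $x$ satisfies (C). If $U_0\ge U_H$, then $x_i\le\hat x_i$ for all $i$, so $x=\hat x$ and $U_0=U_H$. If $U_0\le U_L$, then $G_i(x)\le G_i(x^*)$ for all $i$, so $x=x^*$ by Lemma~\ref{lem:key}, and $U_0=U_L$. Conversely, since $G_i<M_i$, the points $\hat x$ and $x^*$ do satisfy (C) at the respective thresholds.

\emph{The interior of $E$.}
Let $U_L<U_0<U_H$, and apply Lemma~\ref{lem:kkm} to
\[
f_i(x)=\frac{(M_i(x_i)-U_0)\,S_{-i}(x)}{x_i}.
\]
This function extends continuously by $+\infty$ where $x_i=0$, and it is finite elsewhere. We obtain $x\in\Delta$ at which all $f_i$ have one value $\theta$.

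If $\theta\le0$, then $M_i(x_i)\le U_0<U_H$, so $x_i>\hat x_i$ for all $i$, which is impossible. If $\theta\ge1$, then $G_i(x)\ge U_0>G_i(x^*)$ for all $i$, contrary to Lemma~\ref{lem:key}. Hence $0<\theta<1$, which means that $G_i(x)<U_0<M_i(x_i)$ for all $i$. These inequalities persist near $x$.

The bound $r_i\ge1/2$ entered only through Lemma~\ref{lem:key}, which does not need it when $I=2$.
\end{proof}

\section{Convergence Analysis}\label{app:conv}

\subsection{Two Operators}

\begin{lem}\label{lem:duo}
Let $I=2$, let Assumption~2 hold, and let $q<q'$. Then:
\begin{itemize}
\item[(i)] $B_i(q')-B_i(q)\le q'-q$.
\item[(ii)] If $u>U_0$ when operator $i$ charges $B_i(q')$ and its rival charges $q'$, then $B_i(q)-B_i(q')<q'-q$.
\end{itemize}
\end{lem}

\begin{proof}
Take $i=1$. Against the price $q$ we have $\psi_q(t)=V_2(1-t)-q$, and for $0<t<1$
\begin{equation}\label{eq:right}
\rho'_+(t)=\begin{cases}M_1(t)-U_0&\text{if }\psi_q(t)<U_0,\\
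M_1(t)-\psi_q(t)-t/s_2(1-t)&\text{otherwise.}\end{cases}
\end{equation}
This is nondecreasing in $q$. So the optimal shares $y$ against $q$ and $y'$ against $q'$ satisfy $y\le y'$. Part (i) follows from $\pi_{q'}(y')\le\pi_{q'}(y)\le\pi_q(y)+q'-q$.

For (ii), if $y=y'$ then $B_1(q)\le B_1(q')$ and we are done. Let $y<y'$, and put
\[
d(t)=V_1(t)-V_2(1-t),\qquad h(t)=-d'(t)=\frac1{s_1(t)}+\frac1{s_2(1-t)},\qquad\Gamma(t)=2th(t)-d(t),
\]
with values at $t=1$ defined as limits. By \eqref{eq:der},
\[
\Gamma'=3h+2th'\ge\frac{2r_1-1}{s_1}+\frac3{s_2}>0 .
\]
By hypothesis $\psi_{q'}(y')>U_0$. The condition $\rho'_-(y')\ge0$ then gives both $B_1(q')=d(y')+q'\ge y'h(y')$ and $M_1(y')>U_0$. It follows that $M_1(y)>U_0$. Against $q$ we have $\rho'_+(y)\le0$, so the second line of \eqref{eq:right} must apply at $y$. This gives $B_1(q)=d(y)+q\le yh(y)$. Therefore
\[
B_1(q)+q\le\Gamma(y)<\Gamma(y')\le B_1(q')+q'. \qedhere
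\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}(a)]
A repeated move changes nothing, so we may assume that the operators alternate. By Lemma~\ref{lem:br}, $B_1\circ B_2$ is continuous and bounded. Coppel's theorem \cite{coppel} states that if a continuous map of a compact interval into itself has no point of least period two, then every orbit converges to a fixed point. A fixed point of $B_1\circ B_2$ yields an equilibrium, so it suffices to exclude period two.

An orbit of period two consists of prices $p<p'$ of operator~1 and $q<q'$ of operator~2. One best response map preserves their order and the other reverses it. After renaming the operators if necessary,
\[
B_2(p)=q,\quad B_2(p')=q',\quad B_1(q)=p',\quad B_1(q')=p .
\]
Lemma~\ref{lem:duo}(i) for operator~2 gives $q'-q\le p'-p$. By Lemma~\ref{lem:duo}(ii) for operator~1, we must then have $u=U_0$ at $(p,q')$.

Operator~1 has a positive share at $(p,q')$. Raising its price to $p'$ therefore sends some of its users to the neutral operator and leaves $x_2$ unchanged. Since $q'=B_2(p')$ and now $x_0>0$, we get $M_2(x_2)=U_0$. So operator~2 earns $N\max_{0<t\le1}t(V_2(t)-U_0)$, which bounds its revenue at all prices. It earns the same amount at $(p,q')$. Hence $B_2(p)=q'$, a contradiction.
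\end{proof}

\subsection{Logarithmic Valuation}

\begin{proof}[Proof of Theorem~\ref{thm:conv}(b)]
Put $\beta_i=\alpha_ie^{-\lambda_i}$ and $Y=\sum_i\beta_i$. Then $x_i=\beta_i/\max\{1,Y\}$, and Cases A, B and C are $Y<1$, $Y>1$ and $Y=1$. By \eqref{eq:slopes}, just after a move of operator $i$,
\begin{equation}\label{eq:move}
\lambda_i=1\ \text{ if }Y<1,\qquad \lambda_i=\frac1{1-x_i}\ \text{ if }Y>1,\qquad 1\le\lambda_i\le\frac1{1-x_i}\ \text{ if }Y=1 .
\end{equation}

\emph{Step 1: the first round.}
We claim that after such a move
\begin{equation}\label{eq:box}
\chi(\alpha_i)\le\beta_i\le\alpha_i/e,\qquad 1\le\lambda_i\le L .
\end{equation}
The bound $\lambda_i\ge1$ gives $\beta_i\le\alpha_i/e$. If $\beta_i<\chi(\alpha_i)$, then $x_i\le\beta_i<1$, and $\alpha_i=\beta_ie^{\lambda_i}\le\beta_ie^{1/(1-\beta_i)}<\alpha_i$, which is absurd. If $x_i\le1/2$, then $\lambda_i\le2$. Otherwise $\beta_i>1/2$, and $\lambda_i<\log(2\alpha_i)$. This proves the claim.

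The bounds \eqref{eq:box} involve only $\lambda_i$, so they hold for all operators from the end of round~1 on. From then on, any state with $Y=1$ satisfies (C) and is an equilibrium. An equilibrium is never left, because best responses are unique.

\emph{Step 2: the second round.}
Suppose that no equilibrium has been reached by the end of round $K\ge3$. After round~1, a move that ends with $Y<1$ sets a price to $1$, and so it does not decrease $Y$. Suppose that $Y<1$ at some time between the ends of rounds $2$ and $K$. Going backwards, $Y<1$ has then held since the end of round~1. All prices therefore equal $1$, which is an equilibrium by (A). This is excluded, so $Y>1$ throughout rounds $3,\dots,K$.

\emph{Step 3: contraction.}
By \eqref{eq:move}, every move in these rounds ends with
\[
\lambda_i+\log(\lambda_i-1)=\log\alpha_i-\log\sum_{j\ne i}\alpha_je^{-\lambda_j}.
\]
Whatever $U_0$ is, the vector $\lambda_i^*=V_i(x_i^*)-U_L=1/(1-x_i^*)$ satisfies the same equations, because
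\begin{equation}\label{eq:star}
\alpha_ie^{-\lambda_i^*}=x_i^*e^{U_L-U_0}.
\end{equation}
Write $e_j=|\lambda_j-\lambda_j^*|$ and subtract the two equations. The two differences on the left have the same sign, so after the move
\[
e_i+\Big|\log\frac{\lambda_i-1}{\lambda_i^*-1}\Big|\le\max_{j\ne i}e_j .
\]
In particular, the largest error never increases. Number the operators so that $x_i^*\le1/2$ for $i\ge2$. For these operators $0<\lambda_i^*-1\le1$, and the logarithmic term is at least $\log(1+e_i)$.

Let $d_k$ be the largest error at the end of round $k$. By \eqref{eq:box}, $e_i\le L-1$ for $i\ge2$. Operator~1 inherits this bound when it moves in round~3, so $d_3\le L-1$. Let $3\le k\le K-2$. During round $k+1$, each operator $i\ge2$ achieves $e_i+\log(1+e_i)\le d_k$, and it keeps this property afterwards. During round $k+2$, operator~1 inherits it. Hence
\[
d_{k+2}+\log(1+d_{k+2})\le d_k .
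\]
This gives $d_{k+2}\le\max\{1,d_k-\log2\}$. When $d_k\le1$, it also gives $d_{k+2}\le d_k/(1+\log2)$. Thus $d_K\le\varepsilon$ as soon as
\[
K\ge3+2\Big\lceil\frac{L-2}{\log2}\Big\rceil+2\Big\lceil\frac{\log(1/\varepsilon)}{\log(1+\log2)}\Big\rceil .
\]
Since $2/\log2<3$ and $2/\log(1+\log2)<4$, every $K\ge K(\varepsilon)$ qualifies.

\emph{Step 4: conclusion.}
After $K(\varepsilon)$ rounds, the prices are at all times either an equilibrium or within $\varepsilon$ of $\lambda^*$ with $Y>1$. If $U_0\le U_L$, the only equilibrium is $\lambda^*$, and the first assertion follows. If $U_0>U_L$, take $\varepsilon=\min\{1,U_0-U_L\}$. By \eqref{eq:star}, prices within $\varepsilon$ of $\lambda^*$ have $Y\le e^{\varepsilon+U_L-U_0}\le1$. So an equilibrium has been reached.
\end{proof}

\section{Counterexamples}\label{app:sharp}

\begin{lem}\label{lem:bump}
Let $0<b<1/2$ and $x\in\Delta$. Let $\bar r_1,\dots,\bar r_I\in(b,2)$, with $\bar r_i=\bar r_j$ whenever $x_i=x_j$. There are spectrum holdings and a common valuation $v$, with $v(\infty)=\infty$ and $b\le r\le2$, such that at $x$ we have $s_i=x_i$, $r_i=\bar r_i$ and $G_i=0$ for all $i$.
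\end{lem}

\begin{proof}
Put $t_i=1/(1-x_i)$ and $W_i=Nx_ie^{t_i}$. For $v=\log$ this gives $s_i=x_i$ and $G_i=0$. We now change $v''$ at the rates $e^{t_i}$ while keeping $v$ and $v'$ there.

Choose an even, continuous, compactly supported function $\omega$ with $\omega(0)=1$, $-1/4\le\omega\le1$ and $\int_0^\infty\omega=\int_0^\infty t\,\omega=0$. For example, take a narrow tent at $0$ and cancel its two small moments by a combination of two fixed tents placed elsewhere. The function $\zeta$ with $\zeta''=\omega$ and $\zeta(0)=\zeta'(0)=0$ then has compact support. Define
\[
v(e^t)=f(t)=t+\delta^2\sum(1-\bar r_i)\,\zeta\Big(\frac{t-t_i}\delta\Big),
\]
with one term for each distinct $t_i$. For small $\delta$ the terms have disjoint supports, so $f(t_i)=t_i$ and $f'(t_i)=1$. Since $r=1-f''/f'$, we get $r(e^{t_i})=\bar r_i$. Also $f'=1+O(\delta)$ uniformly. So every value of $r$ is within $O(\delta)$ of the convex hull of $\{3/4,5/4,\bar r_1,\dots,\bar r_I\}$, which is a compact subset of $(b,2)$.
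\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $k=I-2$. Choose $r',r''\in(b,2)$ with $r''-r'>3/2$, which is possible because $b<1/2$. Apply Lemma~\ref{lem:bump} with $x_1=x_2=(1-\epsilon)/2$ and $\bar r_1=\bar r_2=r'$, and with $x_i=\epsilon/k$ and $\bar r_i=r''$ for $i\ge3$. At this point
\[
\frac{\partial G_i}{\partial x_i}=-\frac{\bar r_i}{x_i}-\frac1{1-x_i},\qquad
\frac{\partial G_i}{\partial x_j}=\frac{x_i(2-\bar r_j)}{(1-x_i)^2}\quad(j\ne i).
\]
Differentiate in the direction $(-1,-1,2/k,\dots,2/k)$, which is tangent to $\Delta$. As $\epsilon\to0$, the derivatives of $G_1$ and $G_2$ tend to $6-4(r''-r')<0$. Those of the other $G_i$ equal $-2r''/\epsilon+O(1)$. Fix $\epsilon$ so that all of them are negative.

A short step in this direction gives $y\in\Delta$ with $G_i(y)<0<M_i(y_i)$ for all $i$. Choose $U_0$ with $\max_iG_i(y)<U_0<0$. By Lemma~\ref{lem:cond}, $x$ gives a Case B equilibrium, and every point of $\Delta$ near $y$ gives a Case C equilibrium.
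\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
\emph{Construction.}
Fix $a\in[2/3,1)$ such that
\begin{equation}\label{eq:a}
\frac{(b-2)a}{(1-a)^2}-\frac2{1-a}>\frac1a ,
\end{equation}
and put $W_2=N(1-a)e^{1/a}$. For $\delta>0$ choose a continuous function $r$ with values in $[1,b]$, with $r(e^{1/a})=b$, and with $r(z)=1$ when $|\log z-1/a|\ge\delta$. Let $v$ have this relative risk aversion and equal $\log z$ for $\log z\ge1/a+\delta$. Then $m(z)=zv'(z)$ is nonincreasing, and $1\le m\le e^{2\delta(b-1)}$. As $\delta\to0$, $v$ tends to $\log$ uniformly on $[W_2/N,\infty)$.

For $0<y<1$ define
\[
f(y)=-y\log y-yV_2(1-y),\qquad P(y)=m\Big(\frac{W_2}{N(1-y)}\Big)+\frac{1-y}y .
\]
The function $P$ is strictly decreasing. Let $\hat f$ be the least concave majorant of $f$. Choose $c$ so that $-c-P(a)$ is a supergradient of $\hat f$ at $a$, and put $W_1=Ne^c$.

As $\delta\to0$, $f$ converges uniformly to the smooth concave function $f_0$ obtained for $v=\log$. Hence so does $\hat f$, and its supergradients at $a$ converge to $f_0'(a)=-\log a-1/a-1/(1-a)$. Since $P(a)\to1/a$, we get $c\to\log a+1/(1-a)>1/a$. Fix $\delta$ so small that $c>1/a+\delta$. Then $V_1(y)=c-\log y$ on $(0,1]$.

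\emph{No equilibrium exists for low $U_0$.}
On $\Delta$, as $x_i\to0$, $G_i$ tends to $+\infty$ while the other $G_j$ stays bounded above. So $\max\{G_1,G_2\}$ is bounded below, and the set $Z=\{x\in\Delta:G_1=G_2\}$ is compact. Choose $U_0$ below $M_1(1)$, below $\inf_\Delta\max\{G_1,G_2\}$, and below $V_2(1)-P(x_1)$ for all $x\in Z$. The first two bounds exclude (A) and (C) in Lemma~\ref{lem:cond}.

An equilibrium must therefore have shares $(y,1-y)\in Z$ and $\lambda_2=x_2/s_2+x_2/s_1=P(y)$. By the third bound, operator~1 faces $\psi>U_0$ at every share $t$. Its revenue function is thus $\rho(t)=f(t)+(c+P(y))t$. Since $y$ maximizes $\rho$, the number $-c-P(y)$ is a supergradient of $\hat f$ at $y$. Supergradients of a concave function are nonincreasing, whereas $-c-P$ is strictly increasing. This forces $y=a$. But \eqref{eq:der}, \eqref{eq:a} and $m\ge1$ give
\[
\rho''(a)=-\frac1a+m(e^{1/a})\Big[\frac{(b-2)a}{(1-a)^2}-\frac2{1-a}\Big]>0,
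\]
so $a$ is not a maximizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c) and (d)]
Both markets below have $U_L=0$, and we take $U_0<0$. Theorem~\ref{thm:main} applies to both, in (c) because $I=2$. So $\lambda^*$ is the unique equilibrium, and it is in Case B.

\emph{A criterion for cycling.}
Let $F$ be the map that updates the prices once each, in the order $1,\dots,I$. Its only fixed point is $\lambda^*$. By Lemma~\ref{lem:br}, $F\circ F$ maps a large cube $[0,Q]^I$ continuously into its interior. Hence $\mathrm{id}-F\circ F$ has Brouwer degree $1$ on the cube. Suppose that $F$ is continuously differentiable near $\lambda^*$ and that
\begin{equation}\label{eq:det}
\det\big(\mathrm{Id}-DF(\lambda^*)^2\big)<0 .
\end{equation}
Then the zero $\lambda^*$ contributes $-1$ to the degree, so $F\circ F$ has another fixed point. That point starts a nonconstant periodic orbit.

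Near $\lambda^*$, by \eqref{eq:slopes}, operator $i$ is at its best response exactly when
\[
\Phi_i:=\frac{x_i}{s_i}+\frac{x_i}{S_{-i}}-\lambda_i=0 .
\]
In both examples $S=1$ at $\lambda^*$. A price perturbation $h$ then gives $dx_i=s_i(\bar h-h_i)$, where $\bar h=\sum_js_jh_j$. The formulas below show that $\partial\Phi_i/\partial\lambda_i\ne0$ for small $\epsilon$. So $F$ is continuously differentiable near $\lambda^*$ by the implicit function theorem, and it remains to check \eqref{eq:det}.

\emph{Part (c).}
Apply Lemma~\ref{lem:bump} with $x=(\epsilon,1-\epsilon)$, $\bar r_1\in(b,1/2)$ and $\bar r_2=1$. Using \eqref{eq:der}, we find $d\Phi_i=A_i(h_j-h_i)-h_i$ for $j\ne i$, where
\[
A_1=(\bar r_1-1)x_2+\frac{x_1}{x_2},\qquad A_2=x_2+\frac{(2-\bar r_1)x_2^2}{x_1}.
\]
The slope of $B_i$ is $A_i/(1+A_i)$. The eigenvalues of $DF$ are $0$ and the product of the two slopes. As $\epsilon\to0$, this product tends to $1-1/\bar r_1<-1$. So \eqref{eq:det} holds for small $\epsilon$.

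\emph{Part (d).}
Prescribe
\[
x=(1-\epsilon^2-\epsilon^3,\ \epsilon^2,\ \epsilon^3),\qquad s=(\tfrac14,\ \tfrac34-\epsilon,\ \epsilon),\qquad(r_1,r_2,r_3)=(2,2,1).
\]
To realize these data, put $W_i=Nx_i$, so that all rates equal $1$. Take continuous functions $r_i(z)\in[1,2]$ that have the prescribed values at $z=1$ and equal $1$ for large $z$. Set $v_i'(1)=x_i/s_i$, and choose $v_i(1)$ so that $G_i(x)=0$. Assumptions~1 and~2 hold, with $\bar V=\infty$. By \eqref{eq:der}, $ds_1=ds_2=0$ and $ds_3=(s_3/x_3)\,dx_3$. Hence
\[
d\Phi_i=\frac{\bar h-h_i}{1-s_i}-\frac{x_is_3^2}{x_3(1-s_i)^2}(\bar h-h_3)-h_i\quad(i=1,2),\qquad
d\Phi_3=\frac{s_3(\bar h-h_3)}{1-s_3}-h_3 .
\]
As $\epsilon\to0$,
\[
\epsilon\,d\Phi_1\to-\tfrac49(h_1+3h_2-4h_3),\qquad d\Phi_2\to h_1-2h_2,\qquad d\Phi_3\to-h_3 .
\]
The linearized best responses therefore tend to $h_1=4h_3-3h_2$, $h_2=h_1/2$ and $h_3=0$. Their composition has eigenvalues $0$, $-3/2$ and $0$. So \eqref{eq:det} holds for small $\epsilon$.
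\end{proof}

\begin{thebibliography}{99}

\bibitem{source} O.~Korcak, G.~Iosifidis, T.~Alpcan, and I.~Koutsopoulos, ``Competition and regulation in a wireless operators market: An evolutionary game perspective,'' arXiv:1112.2437, 2011.

\bibitem{engel} E.~Engel, R.~Fischer, and A.~Galetovic, ``Toll competition among congested roads,'' \emph{Topics in Economic Analysis and Policy}, vol.~4, 2004.

\bibitem{ao} D.~Acemoglu and A.~Ozdaglar, ``Competition and efficiency in congested markets,'' \emph{Math. Oper. Res.}, vol.~32, 2007.

\bibitem{hsv} T.~Harks, M.~Schr\"oder, and D.~Vermeulen, ``Toll caps in privatized road networks,'' \emph{European J. Oper. Res.}, vol.~276, 2019; arXiv:1802.10514.

\bibitem{jwv} R.~Johari, G.~Y. Weintraub, and B.~Van Roy, ``Investment and market structure in industries with congestion,'' \emph{Oper. Res.}, vol.~58, 2010.

\bibitem{hs} T.~Harks and A.~Schedel, ``Capacity and price competition in markets with congestion effects,'' arXiv:1905.05683, 2019.

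\bibitem{mr} P.~Milgrom and J.~Roberts, ``Rationalizability, learning, and equilibrium in games with strategic complementarities,'' \emph{Econometrica}, vol.~58, 1990.

\bibitem{ns} V.~Nocke and N.~Schutz, ``Multiproduct-firm oligopoly: An aggregative games approach,'' \emph{Econometrica}, vol.~86, 2018.

\bibitem{coll1} O.~Korcak, T.~Alpcan, and G.~Iosifidis, ``Collusion of operators in wireless spectrum markets,'' in \emph{Proc. WiOpt}, 2012.

\bibitem{coll2} O.~Korcak, G.~Iosifidis, T.~Alpcan, and I.~Koutsopoulos, ``Operator collusion and market regulation policies for wireless spectrum management,'' \emph{IEEE Trans. Mobile Comput.}, vol.~15, pp.~2537--2549, 2016.

\bibitem{sy} F.~Szidarovszky and S.~Yakowitz, ``A new proof of the existence and uniqueness of the Cournot equilibrium,'' \emph{Internat. Econom. Rev.}, vol.~18, 1977.

\bibitem{gn} D.~Gale and H.~Nikaido, ``The Jacobian matrix and global univalence of mappings,'' \emph{Math. Ann.}, vol.~159, 1965.

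\bibitem{mw} J.~Mo and J.~Walrand, ``Fair end-to-end window-based congestion control,'' \emph{IEEE/ACM Trans. Netw.}, vol.~8, 2000.

\bibitem{bmw} M.~Beckmann, C.~B. McGuire, and C.~B. Winsten, \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem{kkm} B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz, ``Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe,'' \emph{Fund. Math.}, vol.~14, 1929.

\bibitem{coppel} W.~A. Coppel, ``The solution of equations by iteration,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~51, 1955.

\end{thebibliography}

\end{document}
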